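# Regular extensions of Jeffrey conditionalization cannot avoid deceptive updating

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of minimizing information (infomin) is known to be deceptive: there are questions every informative answer to which lowers the probability of the same event. We ask whether some other way of updating on linear constraints can avoid this. Take a strictly positive prior on a finite algebra with two independent non-trivial events. Take any method that extends Jeffrey conditionalization, is continuous, and is unmoved by further constraints that its update already satisfies. We exhibit one question, the same for all such methods, whose answers never raise the probability of the first event and sometimes lower it. If the method is regular, that is, if it also satisfies Csiszár's distinctness condition, every informative answer lowers it. No measure of information is assumed. For questions that ask for a single ratio of expected values, we then determine exactly which deceptions are shared by all regular methods, and we construct a method that suffers from these and no others. It minimizes an $f$-divergence, and its updates can be made uniformly as close as we like to those of infomin. It has higher order support for every finite list of expected-value and conditional-probability questions. The classical counterexamples to infomin can thus be removed by an arbitrarily small change of method, while the new ones survive every change that preserves regularity.

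**Keywords** Updating probabilities · Jeffrey conditionalization · Deceptiveness · Higher order probabilities · $f$-divergence · Judy Benjamin problem

## 1 Introduction

Let $\Omega$ be a finite set with $n\ge4$ points, and let $Pr$ be an agent's strictly positive prior on its subsets. We write $E_0$ for expectation under $Pr$, and $P$ and $E$ for an unspecified probability and its expectation. A *linear constraint* is a satisfiable finite system of equations of the form $E(V)=0$. An *updating method* $U$ assigns to each linear constraint $C$ a probability $U(C)$ that satisfies it, and returns $Pr$ if $Pr$ does. The update does not depend on how $C$ is written, or on which other constraints the agent might have received.

Constraints usually arrive as answers to questions. The agent may be told:

(i) a probability, $P(A)=\lambda$;

(ii) an expected value, $E(X)=\lambda$;

(iii) a conditional probability, $P(B|A)=\lambda$;

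(iv) a conditional expected value, $E(X|A)=\lambda$.

In each case she learns the ratio of two expected values.

**Definition 1.1** A *simple question* is a pair $(X,Y)$ of linearly independent random variables with $Y\ge0$. Its *answers* are the constraints
$$C_\lambda:\quad E(X)=\lambda E(Y).$$
A *question* is a finite list of simple questions $(X_j,Y_j)$, answered together by a vector $\lambda$. In either case $\lambda$ ranges over the set $\Lambda$ of values for which some strictly positive probability satisfies $C_\lambda$.

Each strictly positive probability satisfies exactly one answer. Let $\lambda_0$ be the answer satisfied by $Pr$, and call the others *informative*. We put $Pr_\lambda=U(C_\lambda)$ and write $E^\lambda$ for expectation under $Pr_\lambda$.

For (i) there is an accepted method, due to Jeffrey (1965). Its best known extension to all linear constraints is *infomin*, which minimizes the Kullback–Leibler divergence from the prior. Two objections to infomin have become classical. The first concerns *higher order support*, by which is meant a probability $\mu$ on $\Lambda$ such that
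$$Pr=\int_\Lambda Pr_\lambda\,d\mu(\lambda),\qquad \mu(\{\lambda:Pr_\lambda\ne Pr\})>0. \tag{1.1}$$
Friedman and Shimony (1971) and Shimony (1973) showed that infomin updating of the uniform prior has no such support in case (ii), if $X$ takes three or more values. The second objection is van Fraassen's (1981) Judy Benjamin problem, generalized by Seidenfeld (1987). In case (iii), with $A\neq\Omega$, every informative answer lowers the infomin probability of $A$.

Gaifman and Vasudevan (2012) isolated this last property and named it deceptiveness. We extend their terms from events to random variables, identifying an event $A$ with its indicator $1_A$, and we add a weaker notion.

**Definition 1.2** Fix a method and a family of constraints $\{C_\lambda\}$. A random variable $W$ is *never increasing* if $E^\lambda(W)\le E_0(W)$ for all $\lambda$. It is *always decreasing* if the inequality is strict whenever $Pr_\lambda\ne Pr$. The method is *deceptive* for the family if some event is always decreasing. It is *weakly deceptive* if some event is never increasing and loses probability for some $\lambda$.

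They argued that an agent cannot coherently hold her prior while expecting to apply a deceptive method, whether or not she has higher order probabilities. They also proved deceptiveness in case (iii) for a class of information measures that includes the Kullback–Leibler divergence.

Such results leave open whether a better method exists. Rival rules were studied by van Fraassen, Hughes and Harman (1986). Douven and Romeijn (2011) proposed minimizing inverse relative entropy, which leaves the probability of $A$ unchanged in case (iii). Dominiak, Kovach and Tserenjigmid (2025) axiomatize a wide class of minimum-distance methods. On the other side, Grove and Halpern (1997) suggested that a generally satisfactory mechanical rule "probably does not exist". The negative results of Grünwald and Halpern (2003) concern particular rules. Chambers and Hayashi (2010) prove a general impossibility theorem, but for a different requirement, namely that choosing a probability from a set should commute with conditioning the set.

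The first goal of this paper is to prove a precise form of Grove and Halpern's suggestion. We call a method *standard* if it extends Jeffrey conditionalization, is continuous, and is unmoved by further constraints that its update already satisfies. We call it *regular* if it also gives different updates for different informative equations. These conditions are stated in Sect. 2. In Sect. 3 we show that, if the prior has two independent non-trivial events, there is a simple question for which every standard method is weakly deceptive and every regular method is deceptive.

The second goal is to find the exact extent of the phenomenon. In Sect. 4 we characterize, for each prior and each simple question, the random variables that are always decreasing under all regular methods. We construct one regular method, as close to infomin as desired, under which no other variable is always decreasing. In Sect. 5 we show that this method has higher order support for every list of questions of types (i)–(iii). So the questions on which the debate has centered could not have yielded a general impossibility theorem. Type (iv) does yield one: for every prior there is a question of that type for which no regular method has higher order support.

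Section 6 gives two weaker impossibility results for sufficiently smooth methods that need not be standard. The longer proofs are in the appendices.

## 2 Standard methods and monotonicity

The signed measures on $\Omega$ of total mass 1 form an affine space of dimension $n-1$, which contains the simplex $\Delta$ of probabilities. We identify a linear constraint with the *flat*, or affine subspace, that its equations define. A flat is *interior* if it contains a strictly positive probability. A hyperplane is *informative* if it is interior and does not contain $Pr$.

We consider four conditions.

**Jeffrey conditionalization (JEF)** If $C$ prescribes the probabilities $\lambda_i$ of the cells $A_i$ of a partition, then $U(C)=\sum_i\lambda_iPr(\,\cdot\,|A_i)$.

**Obstinacy (OBS)** If $L\subseteq M$ and $U(M)\in L$, then $U(L)=U(M)$.

**Continuity (CON)** $U$ is continuous on the interior flats of each fixed dimension. (Flats converge if they are spanned by points that converge to an affine basis of the limit.)

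**Distinctness (DIS)** Distinct informative hyperplanes have distinct updates.

**Definition 2.1** A method is *standard* if it satisfies (JEF), (OBS) and (CON). It is *regular* if it also satisfies (DIS).

Apart from the treatment of zero probabilities, the last three conditions are those that define regular selection rules in Csiszár (1991). The name "obstinacy" is taken from Paris (1994). Any method that picks the unique minimizer of a fixed function is obstinate, but we do not assume that $U$ minimizes anything. Nor do the conditions relate the updates of different priors.

The main examples minimize an *$f$-divergence*
$$D_f(P)=E_0(f(r)),\qquad r(\omega)=P(\omega)/Pr(\omega),$$
where $f$ is strictly convex on $(0,\infty)$ and $f(0)$ is its limit at 0. If that limit is infinite, atoms which the constraint forces to be null are left out of the sum. All these methods are standard. Jensen's inequality gives (JEF), and uniqueness of the minimizer gives (OBS). For (CON), let $L_k\to L$. Every strictly positive point of $L$ is a limit of points of the $L_k$, so every limit point of $U(L_k)$ minimizes $D_f$ on $L\cap\Delta$.

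Call $f$ *steep* if it is also differentiable and $f'(0+)=-\infty$. The update on an interior flat $E(V_1)=\dots=E(V_m)=0$ is then strictly positive, and among the strictly positive points of the flat it is characterized by the Lagrange condition
$$f'(r)=\alpha+\textstyle\sum_j\beta_jV_j\quad\text{for some constants }\alpha,\beta_j. \tag{2.1}$$
For an informative hyperplane the multiplier $\beta_1$ is not zero, so the update determines the hyperplane. Steep divergences therefore give regular methods. They include infomin, inverse relative entropy and the squared Hellinger distance.

Our results also apply to rules for choosing a prior, with the uniform probability playing the part of $Pr$. In that setting (JEF) holds for any rule that commutes with renamings of the atoms.

The impossibility theorem rests on the following fact. When a standard method has to raise the expected value of a variable, it favors the atoms on which that variable is larger.

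**Theorem 2.1** *Let $V$ take both signs, with $E_0(V)<0$. Let $P$ be the update of a standard method on $E(V)=0$, and put $r=P/Pr$. Then*
$$V(\omega)\ge V(\omega')\ \Longrightarrow\ r(\omega)\ge r(\omega').$$
*If the method is regular, then $V(\omega)>V(\omega')$ implies $r(\omega)>r(\omega')$.*

For steep divergences this can be read off from (2.1). The general proof, in Appendix A, first derives from (OBS) and (CON) a form of the weak axiom of revealed preference. It then uses (JEF) to compare $P$ with the probability obtained by restoring the prior odds between $\omega$ and $\omega'$.

Given a simple question, we put
$$Z=X-\lambda_0Y,\qquad r_\lambda=Pr_\lambda/Pr.$$
Thus $E_0(Z)=0$. For a list of questions, $Z$ denotes the vector of the corresponding variables $Z_j$.

**Corollary 2.2** *For a simple question and a standard method, $r_\lambda$ is a function of $(Z,Y)$ that is non-increasing in $Y$ at each fixed value of $Z$. If the method is regular and $\lambda\neq\lambda_0$, it is strictly decreasing in $Y$.*

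*Proof* If $\lambda=\lambda_0$, then $r_\lambda=1$. Otherwise apply Theorem 2.1 to
$$V=\operatorname{sgn}(\lambda-\lambda_0)(X-\lambda Y)=\pm Z-|\lambda-\lambda_0|\,Y.\qquad\square$$

The sign of the coefficient of $Z$ depends on the answer, but the sign of the coefficient of $Y$ does not. This is the source of the deception.

## 3 Deceptiveness and shiftiness

**Theorem 3.1** *Let $A$ be an event with $0<Pr(A)<1$.*

(a) *Let $B$ be independent of $A$ under $Pr$, with $0<Pr(B)<1$, and consider the question whose answers are*
$$P(B)-Pr(B)=\lambda P(A),\qquad\lambda\in\mathbb R.$$
*Under every standard method $A$ is never increasing, and it loses probability whenever $|\lambda|>1/Pr(A)$. Under every regular method it is always decreasing.*

(b) *Let $G$ be a random variable independent of $A$ under $Pr$, with range $\{-1,0,1\}$ and $E_0(G)=0$. Consider the question whose answers are*
$$E\big(G\,\big|\,A\cup\{G\ne0\}\big)=\lambda,\qquad-1<\lambda<1.$$
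*Under every standard method $A$ is never increasing. Under every regular method it is always decreasing.*

*Proof* In both cases $\lambda_0=0$. In (a) we have $Z=1_B-Pr(B)$ and $Y=1_A$. In (b) we have $Z=G$, and $Y$ is the indicator of $A\cup\{G\ne0\}$.

Fix a value $z$ of $Z$. Then $Y$ is constant on $A\cap\{Z=z\}$ and on $\bar A\cap\{Z=z\}$, and the first constant is at least the second. For some $z$ it is greater. By Corollary 2.2, $r_\lambda$ takes constant values $u_z\le v_z$ on these two sets. With $p=Pr(A)$, the independence of $A$ and $Z$ gives
$$Pr_\lambda(A\cap\{Z=z\})=p\,Pr(Z=z)\,u_z\le p\,Pr(Z=z)\big(pu_z+(1-p)v_z\big)=p\,Pr_\lambda(Z=z).$$
Summing over $z$ gives $Pr_\lambda(A)\le p$. If the method is regular and $\lambda\ne0$, then $u_z<v_z$ for some $z$, and the inequality is strict. Finally, in (a) the constraint itself implies $|\lambda|\,Pr_\lambda(A)\le1$. $\square$

Part (b) remains true if the extreme answers $\lambda=\pm1$ are admitted. By (JEF) and (OBS) they lead to conditionalization on $\{G=\lambda\}\cup(\bar A\cap\{G=0\})$, which also lowers the probability of $A$.

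To illustrate (b), we borrow Gaifman and Vasudevan's bag of apples and pears. Each fruit is graded poor, middling or good, with scores $-1$, $0$ and $1$. Clara regards the six kinds of fruit as equally likely to be drawn. She will be told the average score of all the fruit other than the middling pears. Whatever regular method she uses, every report other than 0 will make her less confident of drawing an apple. Had she asked for the average with the middling apples left out, every report other than 0 would have made her more confident.

This is the kind of manipulability that Gaifman and Vasudevan call *shiftiness*. It is general, because Theorem 3.1 applies to $\bar A$ as well as to $A$. If the algebra contains a coin toss that the agent regards as independent of $A$, then whoever chooses the question chooses the direction in which a regular method moves her belief in $A$.

With a supply of such coins the effect accumulates. In the next statement each update concerns only a finite subalgebra.

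**Corollary 3.2** *Let $A,B_1,B_2,\dots$ be independent under the prior, with $0<Pr(A)<1$ and $Pr(B_k)=1/2$. Suppose that the agent uses a fixed steep $f$-divergence to update successively on*
$$P(B_k)-\tfrac12=\lambda_kP(A),\qquad k=1,2,\dots$$
*Then her probability $p_k$ for $A$ never rises. Unless $\lambda_k\to0$, it tends to 0.*

*Proof* By Corollary 2.2, the $k$th update multiplies her probability by a function of $1_A$ and $1_{B_k}$. So just before that update, $B_k$ still has probability $1/2$ and is independent of $A$. The minimization reduces to one on four cells, and $p_k=\varphi(p_{k-1},\lambda_k)$ for a fixed function $\varphi$. This function is continuous on $(0,1)\times\mathbb R$, by the argument given for (CON).

By Theorem 3.1, $\varphi(p,\lambda)\le p$, with equality only for $\lambda=0$. Suppose that $p_k$ decreases to some $p>0$. Then the $\lambda_k$ are bounded, since $|\lambda_k|p_k\le1$. Each of their limit points $\lambda$ satisfies $\varphi(p,\lambda)=p$, and so equals 0. $\square$

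All the answers can be true. If the chance of $A$ is $0.99$ and that of each $B_k$ is $0.6$, the true answer is always $10/99$, and the agent approaches certainty that $A$ is false. (As with successive Jeffrey updates, a later update need not preserve an earlier constraint.)

## 4 A least deceptive method

Some of infomin's deceptions are its own, as the example of inverse relative entropy shows. We now separate these from the deceptions that all regular methods share.

**Definition 4.1** A random variable $W$ is *exposed* to a simple question if:

(a) $E_0(W\,|\,Z)=E_0(W)$;

(b) $E_0(W\,|\,Z=z,\ Y>y)\ge E_0(W)$ for all $z,y$ for which the conditioning event is non-empty.

It is *strictly exposed* if, in addition, one of the inequalities in (b) is strict.

An event is thus exposed just when it is independent of $Z$ and, at each value of $Z$, learning that $Y$ exceeds a threshold does not make it less likely. The definition mentions only the prior and the question.

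**Theorem 4.1** *For every $\varepsilon>0$ there is a steep $f$, not depending on $\Omega$ or $Pr$, whose method $U^*$ has the following properties.*

(I) *For every linear constraint and every event, the probabilities assigned by $U^*$ and by infomin differ by at most $\varepsilon$.*

(II) *For every simple question and every $W$, these are equivalent: $W$ is never increasing under all standard methods; $W$ is never increasing under $U^*$; $W$ is exposed.*

(III) *For every simple question and every $W$, these are equivalent: $W$ is always decreasing under all regular methods; $W$ is always decreasing under $U^*$; $W$ is strictly exposed.*

In particular, if $U^*$ is deceptive for a prior and a simple question, then every regular method is deceptive for them, and on account of the same event. The main step is the following lemma, proved in Appendix B.

**Lemma 4.2** *For every $\varepsilon>0$ there is a steep $f$ satisfying* (I) *such that the following holds for all $\Omega$ and $Pr$. If $W$ is never increasing under $U^*$ for a question, then $E_0(W|Z)=E_0(W)$. If the question is simple, $W$ is exposed.*

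The idea is as follows. Under infomin, $r_\lambda$ is the exponential of an affine function of $X-\lambda Y$. We insert into the exponential a sequence of tiny, very sharp steps that accumulate at 0. As $\lambda$ approaches $\lambda_0$, these steps pass between neighboring atoms. When a step lies between two atoms, its effect outweighs the curvature that is responsible for infomin's own deceptions.

*Proof of Theorem 4.1* Take $f$ from Lemma 4.2. Let $W$ be exposed, and assume without loss of generality that $E_0(W)=0$. Let $y_{z,1}<y_{z,2}<\dots$ be the values of $Y$ on $\{Z=z\}$. For a standard method, let $r_{z,i}$ be the value of $r_\lambda$ where $Z=z$ and $Y=y_{z,i}$. Summation by parts and condition (a) give
$$E^\lambda(W)=-\sum_z\sum_i\,(r_{z,i}-r_{z,i+1})\;E_0\big(W\,1_{\{Z=z,\ Y>y_{z,i}\}}\big), \tag{4.1}$$
where $i$ runs over all indices but the last. Both factors in each term are non-negative, by Corollary 2.2 and condition (b). So $W$ is never increasing under all standard methods. Since $U^*$ is standard, this and Lemma 4.2 give (II).

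If $W$ is strictly exposed, the method is regular and $\lambda\ne\lambda_0$, then some term in (4.1) has two positive factors. So $W$ is always decreasing under all regular methods, $U^*$ among them. Conversely, let $W$ be always decreasing under $U^*$. By (II) it is exposed. If it were not strictly exposed, (4.1) would vanish for every $\lambda$, including the informative ones. This proves (III). $\square$

## 5 Higher order support

**Definition 5.1** A question is *uncrossed*, for the prior $Pr$, if each of its denominators $Y_j$ is a function of $Z$. Otherwise it is *crossed*.

For a simple question, draw for each atom the line $\lambda\mapsto X(\omega)-\lambda Y(\omega)$. The question is crossed just when two distinct lines meet at $\lambda_0$.

**Theorem 5.1** (a) *For a crossed simple question, no regular method has higher order support.*

(b) *For every uncrossed question, simple or not, $U^*$ has higher order support. The supporting probability can be chosen positive on every non-empty open subset of $\Lambda$.*

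*Proof* (a) The variable $W=Y-E_0(Y|Z)$ is strictly exposed, and hence always decreasing. Integrating it against both sides of (1.1) would give $E_0(W)<E_0(W)$.

(b) Each $X_j-\lambda_jY_j$ is a function of $Z$, so by (2.1) each $r_\lambda$ is a function of $Z$. If $W$ is never increasing, Lemma 4.2 gives $E_0(W|Z)=E_0(W)$. Therefore $E^\lambda(W)=E_0(Wr_\lambda)=E_0(W)$ for every $\lambda$.

We now use the usual separation argument. Let $K$ be the convex hull of the $Pr_\lambda$. We have shown that a linear functional which is maximized over $K$ at $Pr$ is constant on $K$. So $Pr$ is in the relative interior of $K$.

Let $\nu$ be a probability concentrated on a countable dense subset of $\Lambda$ and positive at each of its points. Put $Q=\int Pr_\lambda\,d\nu$, which lies in the affine hull of $K$. For small $t>0$ the point $Pr+t(Pr-Q)$ lies in $K$, so it equals $\int Pr_\lambda\,d\nu'$ for some finitely supported probability $\nu'$. Then $\mu=(t\nu+\nu')/(1+t)$ satisfies (1.1) and is positive on open sets. $\square$

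**Corollary 5.2** (a) *For every prior, $U^*$ has higher order support for every finite list of questions of types* (i)–(iii). *In particular it is not deceptive for any such list.*

(b) *Let $X$ be non-constant on $A$. Some regular method has higher order support for the question $E(X|A)=\lambda$ if and only if either $A=\Omega$ or $X$ does not take the value $E_0(X|A)$ on $A$.*

(c) *For every prior there is a question of type* (iv) *for which no regular method has higher order support.*

*Proof* (a) For types (i) and (ii), $Y_j$ is constant. For type (iii), $Y_j=1_A$ and $Z_j=1_A\cdot(1_B-Pr(B|A))$, where $0<Pr(B|A)<1$. So $Y_j$ is the indicator of $\{Z_j\ne0\}$. The list is therefore uncrossed.

(b) Here $Y=1_A$ and $Z=1_A\cdot(X-E_0(X|A))$. The question is crossed just when $Z$ vanishes at a point of $A$ and $A$ has a non-empty complement.

(c) Let $A$ omit exactly one atom, so that it has at least three. Choose $X$ to be non-constant on $A$, zero at one atom of $A$, and such that $E_0(X|A)=0$. Now apply (b). $\square$

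So a single method escapes both the Friedman–Shimony objection and the Judy Benjamin deception. This does not vindicate infomin. Suppose that under infomin an event is never increasing, and loses at least $\gamma>0$ on a measurable set $\Theta$ of answers. Then (I) and (1.1) imply that any support for $U^*$ has $\mu(\Theta)\le\varepsilon/\gamma$. The corollary shows only that the classical objections, as qualitative tests of coherence, depend on fine details of the method.

Crossing requires an exact equality, though one that a questioner who knows the prior can always arrange. An approximate equality has a similar effect. Suppose that the lines of $\omega$ and $\omega'$ meet at $\lambda_1$, and that $Y(\omega)>Y(\omega')$. By Theorem 2.1, every regular method lowers the odds of $\omega$ against $\omega'$ for all answers outside the closed interval between $\lambda_0$ and $\lambda_1$.

## 6 Methods that need not be standard

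One might respond to Theorem 3.1 by giving up obstinacy, or Jeffrey conditionalization itself. For smooth methods, part of the difficulty remains. Call a method *analytic*, or $C^2$, if its update on $E(V)=0$ is a real-analytic, or $C^2$, function of $V$ on the set of variables that take both signs.

The first result dispenses with obstinacy, at the price of a family of constraints that depends on the method.

**Theorem 6.1** *Let $U$ be analytic and satisfy* (JEF), *and let $A,B$ be independent non-trivial events. Then $U$ is weakly deceptive for some family of linear constraints $\{C_\lambda\}_{\lambda\in[0,1]}$ of which every probability satisfies exactly one.*

*Proof* Consider the variables $V$ in the span of $1,1_A,1_B$ that take both signs. They form a connected open subset of that span. Let $F(V)$ be the change in the probability of $A$ caused by updating on $E(V)=0$. The function $F$ is analytic and invariant under rescaling. It is not identically zero, as $V=1_A-c$ shows. Hence
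$$\Gamma(\lambda,s)=F(1_B-\lambda-s1_A)$$
does not vanish identically near $(1/2,0)$. By (JEF) and independence, $\Gamma(\lambda,0)=0$.

Near that point write $\Gamma=s^m\Gamma_1$, where $\Gamma_1$ is analytic and $\Gamma_1(\cdot,0)$ is not identically zero. There are then an open interval $I\subset(0,1)$ and an $s_0>0$ such that $\Gamma$ has a constant strict sign on $I\times(0,s_0]$. Choose a smooth non-zero function $s:[0,1]\to[0,s_0]$, supported in $I$, with $|s'|<1$. Let $C_\lambda$ be
$$P(B)=\lambda+s(\lambda)P(A).$$
For fixed $P$ the right side increases strictly from 0 to 1, so $P$ satisfies exactly one $C_\lambda$. Where $s(\lambda)=0$, the probability of $A$ is unchanged. Elsewhere it always moves in the same direction. $\square$

The second result needs none of the four conditions. It concerns random variables rather than events, and only answers near $\lambda_0$.

**Theorem 6.2** *For every $C^2$ method there are a simple question, a random variable $W$ and an open interval $I\ni\lambda_0$ such that $E^\lambda(W)<E_0(W)$ for all $\lambda\in I\setminus\{\lambda_0\}$.*

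*Proof* Let $N$ be the space of variables with prior mean 0. For $Z\in N\setminus\{0\}$ and small $s$, let $Pr+u(Z,s)$ be the update on $E(Z)=s$. Then $u(Z,0)=0$. Put $v(Z)=\partial_su(Z,0)$. Differentiating the constraint gives
$$\textstyle\sum_\omega Z(\omega)\,v(Z)(\omega)=1. \tag{6.1}$$
For small $y\in N$, the updates for the question $(Z,1+y)$ are $Pr+\gamma_y(\lambda)$, where $\gamma_y(\lambda)=u(Z-\lambda y,\lambda)$. We have
$$\gamma_y'(0)=v(Z),\qquad\gamma_y''(0)=\gamma_0''(0)-2\,Dv(Z)\,y.$$
If some $\gamma_y''(0)$ is not a multiple of $v(Z)$, choose $W$ orthogonal to $v(Z)$ and with negative inner product with $\gamma_y''(0)$. Taylor's theorem then gives the result.

Otherwise $Dv(Z)y$ is a multiple of $v(Z)$ for all $Z$ and $y$. The unit vector $v/|v|$ then has zero derivative on the connected set $N\setminus\{0\}$, and so is constant. Since $\dim N\ge2$, some non-zero $Z\in N$ is orthogonal to this constant vector. That contradicts (6.1). $\square$

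## 7 A brief remark on questions and answers

Clara's two questions have one answer in common. In both, the report 0 imposes the constraint $E(G)=0$, and an updating method must treat the two reports alike. An agent with higher order probabilities need not. Other things being equal, a ratio is more likely to be near 0 when its denominator is large. She may therefore take the report 0 as evidence for apples in one case and for pears in the other, and this offsets the effect of the remaining answers. Grove and Halpern (1997) noted this dependence on the question, which is an instance of the Borel paradox.

Our results do not touch rules that take the question as a further input. They show what it costs to leave that input out while keeping regularity. For expected-value and conditional-probability questions, a sufficiently irregular choice of $f$ restores higher order support. For conditional expected values, no choice of regular method does so in general.

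## Appendix A

We prove Theorem 2.1. Let $U$ be standard and put $d=n-1\ge3$. By (OBS), applied to $L\cap M$,
$$U(L)\in M\ \text{ and }\ U(M)\in L\quad\Longrightarrow\quad U(L)=U(M). \tag{A.1}$$

The first lemma is a substitute for Lagrange multipliers. A reduction of this kind is also used by Csiszár (1991).

**Lemma A.1** *Every interior flat $L$ of dimension less than $d$ lies in a hyperplane $H$ with $U(H)=U(L)$.*

*Proof* Suppose that $L$ has codimension at least 2. Choose direction vectors $e_1,e_2$ that are independent modulo the directions of $L$. Put $e_\theta=e_1\cos\theta+e_2\sin\theta$ and $L_\theta=L+\mathbb Re_\theta$. Define $t(\theta)$ by $U(L_\theta)\in L+t(\theta)e_\theta$.

By (CON), $t$ is continuous. Since $L_\pi=L_0$ and $e_\pi=-e_0$, we have $t(\pi)=-t(0)$. So $t(\theta)=0$ for some $\theta$, and then $U(L_\theta)=U(L)$ by (OBS). We repeat this step until we reach a hyperplane. $\square$

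Each informative hyperplane can be written uniquely as $H=\{h=1\}$, where $h$ is affine and $h(Pr)=0$. The points with $h>1$ lie beyond $H$, as seen from $Pr$. The next lemma is our form of the weak axiom of revealed preference. The reduction of its second case to its first adapts a familiar argument from demand theory (Mas-Colell, Whinston and Green 1995, Sect. 2.F).

**Lemma A.2** *Let $H=\{h=1\}$ and $H'=\{h'=1\}$ be informative. If $h'(U(H))\ge1$, then $h(U(H'))\le1$.*

*Proof* Put $x=U(H)$ and $y=U(H')$. Suppose for contradiction that $h(y)>1$. In particular $x\ne y$.

*Case 1: $h'(x)=1$.* The line $\ell$ through $x$ and $y$ lies in $H'$, so $U(\ell)=y$. Since $d\ge3$, there is a flat $K$ of dimension $d-2$ with $\ell\subseteq K\subset H'$. Choose a strictly positive $z\in H'\setminus K$. For $t\in[0,1]$ put $z_t=(1-t)z+tPr$. This point is strictly positive. It is not in $K$, because $z\notin K$ and $h'(z_t)=1-t$.

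The flats $M_t$ spanned by $K$ and $z_t$ thus form a continuous family of interior hyperplanes. We have $M_0=H'$ and $Pr\in M_1$. So $h(U(M_t))$ passes continuously from $h(y)>1$ to 0, and $U(M_t)\in H$ for some $t$. Since $x\in M_t$, (A.1) gives $U(M_t)=x$. But $\ell\subseteq M_t$, so (OBS) gives $U(\ell)=x$. This is a contradiction.

*Case 2: $h'(x)>1$.* Put $h_t=(1-t)h+th'$ and $H_t=\{h_t=1\}$. For $0<t\le1$ we have $h_t(Pr)=0$ and $h_t(x)>1$. So $H_t$ is a hyperplane that meets the open segment from $Pr$ to $x$, and it is informative.

The continuous function $(h'-h)(U(H_t))$ is positive at $t=0$ and negative at $t=1$. At a zero $t\in(0,1)$, both $h$ and $h'$ equal 1 at $U(H_t)$. Case 1, applied to the pair $H_t,H$, then gives $h_t(x)\le1$. This is again a contradiction. $\square$

We turn to the theorem. Rescale $V$ so that $E_0(V)=-1$. The constraint is then the informative hyperplane $H=\{h=1\}$, where $h(Q)=1+E_Q(V)$. Let $x=U(H)$, and fix distinct atoms $\omega,\omega'$.

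For a probability $Q$, let $\ell(Q)$ be the line of points that agree with $Q$ outside $\{\omega,\omega'\}$. Let $\widehat Q$ be the point of this line that divides $Q(\{\omega,\omega'\})$ between the two atoms in their prior proportions. By (JEF), $U(\ell(Q))=\widehat Q$. The map $Q\mapsto\widehat Q$ is affine and fixes $Pr$.

If $V(\omega)=V(\omega')$, then $\ell(x)\subseteq H$. So $x=\widehat x$ by (OBS), which says that $r(\omega)=r(\omega')$.

Now let $V(\omega)>V(\omega')$, and suppose that $r(\omega)<r(\omega')$. The passage from $x$ to $\widehat x$ moves mass from $\omega'$ to $\omega$, so $h(\widehat x)>1$. Put $Q=(1-s)x+sPr$, with $s>0$ so small that
$$h(\widehat Q)=(1-s)h(\widehat x)>1.$$
The line $\ell(Q)$ is interior. By Lemma A.1 it lies in a hyperplane $H'$ with $U(H')=\widehat Q$. Since $\widehat Q\ne Pr$, this hyperplane is informative, say $H'=\{h'=1\}$. From $h'(Q)=1$ we get $h'(x)=1/(1-s)>1$. Lemma A.2 now gives $h(\widehat Q)\le1$, a contradiction. This proves the first assertion.

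Finally, let $U$ be regular. The informative hyperplanes correspond to the open set $\{\max_\Delta h>1\}$ in the $d$-dimensional space of affine functions vanishing at $Pr$. On this set $U$ is continuous and one-to-one. By Brouwer's theorem on invariance of domain, its image is open in the $d$-dimensional affine space containing $\Delta$. Hence $x$ is strictly positive, and $\ell(x)$ is interior.

Suppose that $V(\omega)>V(\omega')$ and $r(\omega)=r(\omega')$. Then $U(\ell(x))=x$. By Lemma A.1, some hyperplane $H'\supseteq\ell(x)$ has $U(H')=x$. It is informative, since $x\neq Pr$. It differs from $H$, which does not contain $\ell(x)$. This contradicts (DIS). $\square$

## Appendix B

We prove Lemma 4.2.

**The construction.** For $k\ge1$ put
$$t_k=2^{-2^k},\qquad\delta_k=t_k^{5/4},\qquad\tau_k=(-1)^kt_k.$$
Let $\sigma(u)=\min(1,\max(0,u))$, and define
$$R_k(t)=(-1)^k\,\delta_k\,\sigma\!\left(\frac{(-1)^kt-t_k}{t_k^3}\right),\qquad R=\sum_{k\ge1}R_k.$$
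Each $R_k$ is continuous and non-decreasing, and vanishes on $[-t_k,t_k]$. It rises by $\delta_k$ across an interval of length $t_k^3$ that has $\tau_k$ as an endpoint, and it is constant on either side of that interval.

We have $t_{k+1}=t_k^2$ and $\sum_{j\ge k}\delta_j\le2\delta_k$. So $R$ is continuous and non-decreasing, $|R(t)|\le\min(1,2|t|^{5/4})$, and
$$|R(t)-R_k(t)|\le2\delta_k^2\qquad\text{if }|t|\le t_k^{1/2}. \tag{B.1}$$

Write $t_+=\max(t,0)$. With $\eta=\varepsilon^2/4$, put
$$g(t)=\exp\!\Big(t+\eta\min(t_+^{3/2},1)+\eta R(t)\Big),\qquad f(r)=\int_1^rg^{-1}(s)\,ds.$$
The function $g$ is an increasing homeomorphism from $\mathbb R$ onto $(0,\infty)$, with $g(0)=1$. Hence $f$ is steep, and (2.1) reads $r=g(\alpha+\sum_j\beta_jV_j)$. As $t\to0$,
$$g(t)=1+t+\eta\,t_+^{3/2}+\eta R(t)+O(t^2). \tag{B.2}$$
In particular $g(t)=1+t+o(t)$.

**Closeness to infomin.** The definition of $g$ gives $|g^{-1}(s)-\log s|\le2\eta$. Hence
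$$|f(r)-(r\log r-r+1)|\le2\eta|r-1|.$$
So $D_f(P)$ is within $4\eta$ of the Kullback–Leibler divergence $KL(P\|Pr)$, for every $P$.

Let $P^*$ and $P'$ be the updates of $U^*$ and of infomin on the same constraint. Then $KL(P^*\|Pr)\le KL(P'\|Pr)+8\eta$. Since $P'$ minimizes the divergence on a convex set containing $P^*$, we have (Csiszár 1975)
$$KL(P^*\|P')\le KL(P^*\|Pr)-KL(P'\|Pr)\le8\eta.$$
Pinsker's inequality now gives $|P^*(A)-P'(A)|\le\sqrt{KL(P^*\|P')/2}\le\varepsilon$ for every $A$. This proves (I).

For the rest of the proof, let $W$ be never increasing under $U^*$. We may assume that $E_0(W)=0$. By shifting $\lambda$ we may also assume that $\lambda_0=0$, so that $X_j=Z_j$. Implied constants may depend on the prior, the question and $W$.

**Condition (a), for any question.** Let the question have $m$ components. Choose $b_1,\dots,b_m$ so that $V=\sum_jb_jZ_j$ has the same level sets as the vector $Z$. Only finitely many hyperplanes of vectors $b$ have to be avoided.

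For $\beta\in\mathbb R$ and $\lambda\in[-1,1]^m$, put
$$T=\alpha+\beta\sum_jb_j(Z_j-\lambda_jY_j),$$
where $\alpha$ is the unique constant with $E_0(g(T))=1$. This constant depends continuously on $\lambda$. Since $\min T\le0\le\max T$, we have $T=O(\beta)$ uniformly in $\lambda$.

The strictly positive probability $P=g(T)Pr$ is therefore within $O(\beta)$ of $Pr$. So the answer that it satisfies,
$$\Phi(\lambda)=\big(E_P(Z_j)/E_P(Y_j)\big)_j,$$
is $O(\beta)$. For small $\beta$, the continuous map $\Phi$ sends the cube into itself. By Brouwer's fixed point theorem it has a fixed point $\lambda=O(\beta)$. There $P$ satisfies both $C_\lambda$ and (2.1), so $P=Pr_\lambda$.

Thus for every small $\beta$ there is an answer $\lambda$ with $r_\lambda=g(T)$ and $T=\alpha+\beta V+O(\beta^2)$. Taking expectations in (B.2) shows that $\alpha=o(\beta)$. Multiplying (B.2) by $W$ and taking expectations gives
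$$0\ge E^\lambda(W)=\beta E_0(WV)+\eta E_0\big(WR(T)\big)+O(|\beta|^{3/2}). \tag{B.3}$$
Since $R(T)=o(\beta)$ and $\beta$ can have either sign, $E_0(WV)=0$.

Let $z\ne0$ be a number that is not a value of $V$, and take $\beta=\tau_k/z$. Then
$$T-\tau_k=\beta(V-z)+o(t_k).$$
For large $k$, each value of $T$ lies more than $t_k^3$ from $\tau_k$, on the side given by the sign of $\beta(V-z)$. So $R_k(T)$ differs by a constant from $\delta_k1_{\{\beta(V-z)>0\}}$. Also $|T|\le t_k^{1/2}$ and $|\beta|^{3/2}=o(\delta_k)$. By (B.1) and (B.3),
$$\eta\,\delta_k\,E_0\big(W1_{\{\beta(V-z)>0\}}\big)\le o(\delta_k).$$

The sign of $\beta$ alternates with $k$. Hence $E_0(W1_{\{V>z\}})$ and $E_0(W1_{\{V<z\}})$ are both at most 0. Their sum is 0, so both vanish. Letting $z$ run through the gaps between the values of $V$ gives $E_0(W|V)=0$. This is condition (a).

**Condition (b), for a simple question.** Rescale $Z$ and $Y$ by positive constants so that $E_0(Z^2)=E_0(Y)=1$. By (2.1), $r_\lambda=g(T)$, where $T$ can be written as
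$$T=a+\beta Z-\beta\lambda(Y-1).$$
The variables $1$ and $Z-\lambda(Y-1)$ are linearly independent for $\lambda$ near 0. So by (CON), $a$ and $\beta$ are continuous functions of $\lambda$ there, and both vanish at 0.

Let $\lambda$ tend to 0 from above. We have $g(T)=1+T+o(|a|+|\beta|)$. The equation $E_0(g(T))=1$ gives $a=o(\beta)$. The constraint $E_0(g(T)Z)=\lambda E_0(g(T)Y)$ then gives $\beta=\lambda(1+o(1))$. Hence $T=\lambda Z+o(\lambda)$.

The variable $T$ is within $O(\lambda^2)$ of $a+\beta Z$, which is a function of $Z$. The function $t+\eta t_+^{3/2}$ is Lipschitz near 0. Condition (a) and (B.2) therefore give
$$0\ge E^\lambda(W)=\eta E_0\big(WR(T)\big)+O(\lambda^2). \tag{B.4}$$

Fix a value $z$ of $Z$ and a number $y$. In checking (b) we may assume that $y$ is not a value of $Y$. Put
$$S=\{Z>z\}\cup\{Z=z,\ Y<y\},\qquad M(\lambda)=a+\beta z-\beta\lambda(y-1).$$
By (a), $E_0(W1_S)=-E_0(W1_{\{Z=z,\,Y>y\}})$. So it suffices to show that $E_0(W1_S)\le0$.

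We have $T-M=\beta(Z-z)-\beta\lambda(Y-y)$. Hence there is a $c>0$ such that, for all small $\lambda>0$,
$$T\ge M+c\lambda^2\ \text{ on }S,\qquad T\le M-c\lambda^2\ \text{ off }S. \tag{B.5}$$

*Claim:* There are constants $c_1,c_2>0$ such that, for infinitely many $k$, some $\lambda_k\in[c_1t_k,\ c_2t_k^{2/3}]$ satisfies $M(\lambda_k)=\tau_k$.

*Proof* Suppose first that $z\ne0$. Then $M(\lambda)=\lambda z(1+o(1))$. Let $k$ be large, with $\tau_k$ of the same sign as $z$. The intermediate value theorem gives a suitable $\lambda_k$ between $t_k/(2|z|)$ and $2t_k/|z|$.

Suppose next that $z=0$. Then $M=a+O(\lambda^2)$. Put $\kappa=\eta E_0(Z_+^{3/2})$, which is positive. Taking expectations in (B.2) gives
$$M(\lambda)=-\kappa\lambda^{3/2}(1+o(1))-\eta E_0(R(T)).$$
Let $\lambda=s\,t_k^{2/3}$, with $s>0$ fixed. For large $k$ we have $|T|\le t_k^{1/2}$, so $|R(T)|\le2\delta_k=o(t_k)$. Thus
$$M(s\,t_k^{2/3})=-\big(\kappa s^{3/2}+o(1)\big)\,t_k.$$
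Choose $s_1,s_2>0$ with $\kappa s_1^{3/2}<1<\kappa s_2^{3/2}$. For large odd $k$, the function $M$ takes the value $-t_k=\tau_k$ between $s_1t_k^{2/3}$ and $s_2t_k^{2/3}$. $\square$

Take $\lambda=\lambda_k$, with $k$ large. Then $c\lambda_k^2>t_k^3$. By (B.5), the whole rise of $R_k$ takes place between the values of $T$ off $S$ and its values on $S$. So $R_k(T)$ differs by a constant from $\delta_k1_S$. Also $|T|\le t_k^{1/2}$, and $\lambda_k^2=O(t_k^{4/3})=o(\delta_k)$. Now (B.1) and (B.4) give
$$\eta\,\delta_k\,E_0(W1_S)\le o(\delta_k).$$
Hence $E_0(W1_S)\le0$. This proves condition (b), and with it Lemma 4.2. $\square$
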